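\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\e}{\mathbf{e}}

\title{One ah-Symmetric Generalized Inverse for Two Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse and row-sparse ah-symmetric reflexive generalized inverses of an $m\times n$ matrix of rank $r$ are sought by minimizing the 1-norm and the 2,1-norm, respectively. Ponte, Fampa, Lee and Xu showed that a single such inverse comes within a factor $r$ of both minima. We determine the best possible factor. It is asymptotic to $\sqrt r/2$, and we locate it to within $1/2$ when $r$ is a power of four. If the inverse may have rank $2r$, the factor drops to about $r^{1/4}/2$, and we locate it to within $1/2$ for every $r$. Rank $2r$ is the threshold: with rank at most $(2-\epsilon)r$, the factor still has order $\sqrt r$. We also show that every 2,1-norm minimizer is within a factor $(mr)^{1/4}$ of the minimum 1-norm, which is tight up to a constant, whereas a 1-norm minimizer can miss the minimum 2,1-norm by a factor of order $\sqrt m$, already in rank three.
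\end{abstract}

\section{Introduction}\label{sec:intro}

Let $A\in\R^{m\times n}$ have rank $r\ge1$. Penrose \cite{Penrose} showed that exactly one $H\in\R^{n\times m}$, the M-P (Moore--Penrose) pseudoinverse $A^\dagger$, solves the four equations
\begin{align}
AHA&=A,\tag{P1}\\
HAH&=H,\tag{P2}\\
(AH)^\top&=AH,\tag{P3}\\
(HA)^\top&=HA.\tag{P4}
\end{align}
A solution of P1 is a \emph{generalized inverse} of $A$. It is called \emph{reflexive} if P2 holds, and \emph{ah-symmetric} if P3 holds. Write $\Pi:=AA^\dagger$ for the orthogonal projector onto the column space $\cX$ of $A$. The ah-symmetric generalized inverses form the affine space
\[
\cH(A):=\{H\in\R^{n\times m}: AH=\Pi\},
\]
and they are the matrices that map every right-hand side to a least-squares solution. Each $H\in\cH(A)$ has rank at least $r$. It is reflexive if and only if its rank equals $r$, and if and only if its rows lie in $\cX$.

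Two norms are commonly used to choose among these matrices. The (vector) 1-norm $\|H\|_1:=\sum_{ij}|H_{ij}|$ favors few nonzero entries. The 2,1-norm $\|H\|_{2,1}:=\sum_i\|H_{i\cdot}\|_2$ favors few nonzero rows. Ponte, Fampa, Lee and Xu \cite{PFLX} give fast algorithms for the two problems
\begin{align*}
z_1(A)&:=\min\{\|H\|_1: H\in\cH(A),\ \rank(H)=r\},\\
z_{2,1}(A)&:=\min\{\|H\|_{2,1}: H\in\cH(A),\ \rank(H)=r\}.
\end{align*}
Dropping the rank constraint from the second problem changes neither its value nor its minimizers \cite[Corollary 9]{ORL}. It is also proved in \cite[Section 3]{PFLX} that one matrix, found by a local search, is within a factor $r$ of both minima. In the experiments of \cite[Table 1]{PFLX}, the two objectives hardly conflict. The computed 2,1-norm minimizers are within $25\%$ of the best 1-norm found, and the computed 1-norm minimizers are within $13\%$ of the best 2,1-norm.

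We ask how much the two objectives can conflict. \emph{How close to both minima can a single inverse be guaranteed to come, and how does the answer depend on its rank?} For $H\in\cH(A)$, let
\[
\alpha(H):=\frac{\|H\|_1}{z_1(A)},\qquad
\beta(H):=\frac{\|H\|_{2,1}}{z_{2,1}(A)},\qquad
\rho(H):=\max\{\alpha(H),\beta(H)\}\ge1,
\]
and for $k\ge r$, let
\[
\kappa(r,k):=\sup_{A:\ \rank(A)=r}\ \min\{\rho(H): H\in\cH(A),\ \rank(H)\le k\}.
\]
The supremum is over matrices of all sizes. For every $k$, the benchmarks are the two reflexive minima above; only the compromise $H$ may have larger rank. Our main result is the following.

\begin{theo}\label{thm:main}\leavevmode
\begin{itemize}
\item[(i)] We have $\kappa(r,r)\le1+\frac12\sqrt r$ for every $r$, and $\kappa(r,r)\ge\frac12+\frac12\sqrt r$ if $r$ is a power of four. Moreover, $\kappa(r,r)=(\frac12+o(1))\sqrt r$ as $r\to\infty$.
\item[(ii)] For every $r$ and every $k\ge2r$,
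\[
\tfrac12+\tfrac12r^{1/4}\le\kappa(r,k)\le1+\tfrac12r^{1/4}.
\]
\item[(iii)] There is an absolute constant $c_1>0$ such that, for $1\le d\le r$,
\[
\frac{c_1\,d^{3/2}}{r\sqrt{\ln(er/d)}}\le\kappa(r,2r-d)\le1+\tfrac12r^{1/4}+4\sqrt d.
\]
\end{itemize}
In particular, $\kappa(r,k_r)=o(\sqrt r)$ if and only if $\liminf_{r\to\infty}k_r/r\ge2$.
\end{theo}

So, although both benchmarks are attained at rank $r$, requiring rank $r$ of the compromise squares the order of the loss. Our second result concerns the simplest policy, which is to solve one of the two problems and to use the solution for both purposes.

\begin{theo}\label{thm:minimizers}\leavevmode
\begin{itemize}
\item[(i)] Every 2,1-norm minimizer $H$ satisfies
$\alpha(H)\le\min\{(mr)^{1/4},\ \sqrt r+\frac12(mr)^{1/4}\}$.
\item[(ii)] If $m\ge r\ge2$ and $r-1$ divides $m-1$, then there is a matrix with $m$ rows and rank $r$ for which every 2,1-norm minimizer $H$ has $\alpha(H)\ge\frac12+\frac12((m-1)(r-1))^{1/4}$.
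\item[(iii)] If $m\ge4$ and $3$ divides $m-1$, then there is an $m\times6$ matrix $A$ of rank three for which every reflexive $H\in\cH(A)$ with $\alpha(H)\le1.1$ has $\beta(H)\ge\sqrt{m-1}/120$.
\end{itemize}
\end{theo}

The inequalities $\|H\|_{2,1}\le\|H\|_1\le\sqrt m\,\|H\|_{2,1}$ give each minimizer a factor $\sqrt m$ in the other norm. For the 1-norm minimizer, this is the true order. The 2,1-norm minimizer, which is by far the faster one to compute in \cite{PFLX}, has a much better guarantee when $m\gg r$.

\smallskip
\noindent{\bf Notation.}
We write $\langle X,Y\rangle:=\tr(X^\top Y)$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute value of an entry, $\|\cdot\|_{2,\infty}$ is the largest 2-norm of a row, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_*$ is the nuclear norm. The all-ones vector is $\e$, the standard unit vectors are $\e_j$, and $\Diag(\cdot)$ forms a (block-)diagonal matrix. We regard column $i$ of $A$ and row $i$ of $H$ as vectors $a_i,h_i\in\R^m$, so that $AH=\sum_ia_ih_i^\top$. We omit the argument of $z_1$ and $z_{2,1}$ when it is clear.

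\smallskip
\noindent{\bf Literature.}
Generalized inverses that minimize entrywise and mixed norms were studied in \cite{DG1} for matrices of full rank, and in \cite{FFL,ORL} for arbitrary rank. In \cite{DG2}, the Frobenius norm of the 1-norm minimizer is determined for large Gaussian matrices. That is a comparison of two norms in the spirit of Theorem \ref{thm:minimizers}, for a different pair and in the average case. The trade-off between rank and the 1-norm alone is explored computationally in \cite{FLP}.

In \cite{XFLP}, a determinant-based local search is shown to give a reflexive $H\in\cH(A)$ with $r$ nonzero rows and $\alpha(H)\le r$. In \cite{PFLX}, the same $H$ is shown to have $\beta(H)\le r$.

In \cite{FL26}, Fampa and Lee allow more nonzero rows. They find supports of size $k$ that lose at most $\sqrt{kr/(k-r+1)}$, and supports of size $O(r^2)$ that lose at most $\sqrt r$, for every norm on the rows. There the inverse is optimized over the support separately for each norm. A single inverse with factor $\sqrt r$ follows from the Kadec--Snobar theorem \cite{KS}. By duality, that theorem gives a projection $P$ of $\R^n$ with kernel $\ker A$ whose columns have 1-norm at most $\sqrt r$, and $PA^\dagger=PH$ for all $H\in\cH(A)$. This is the best earlier upper bound on $\kappa(r,k)$ that we know, for any $k$. The lower bounds in \cite{XFLP,PFLX,FL26} come from restricting the support. We know of no earlier lower bound on $\kappa(r,k)$, whose definition has no such restriction.

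Our tools come from the geometry of normed spaces. Splitting the identity into two operators, each adapted to one of two norms, is the idea behind Peetre's quasi-linearizable couples (see \cite{BL}). Comparison of a finite-dimensional couple with a Euclidean couple is used, for another purpose, in \cite{AC}. We take the Euclidean norm from Lewis \cite{Lewis}. The use of involutions and Hadamard matrices to bound projection constants by about $\frac12\sqrt r$, from both sides, goes back to Sobczyk \cite{Sobczyk}. For the rank threshold, we use the almost Euclidean subspaces of \cite{Kashin,GG}.

\smallskip
\noindent{\bf Organization.}
The upper bounds of Theorem \ref{thm:main} are proved in \S\ref{sec:upper}, by an explicit construction, and the lower bounds in \S\ref{sec:lower}. Theorem \ref{thm:minimizers} is proved in \S\ref{sec:minimizers}, and \S\ref{sec:conclusions} lists what remains open. Appendix \ref{app:m} determines the best reflexive factor for each fixed $m$, up to a logarithmic factor, and exactly for $m=r$.

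\section{Approximating both norms with Lewis weights}\label{sec:upper}

We merge an inverse of small 1-norm with an inverse of small 2,1-norm. Neither has to be optimal.

\begin{theo}\label{thm:merge}
Let $H',H''\in\cH(A)$ be reflexive, let $a:=\|H'\|_1$ and $b:=\|H''\|_{2,1}$, and let $t>0$ and $d\in\{1,\dots,r\}$. Each of the following is satisfied by some $H\in\cH(A)$ that is zero on every row where both $H'$ and $H''$ are zero.
\begin{itemize}
\item[(i)] $\rank(H)=r$, \ $\|H\|_1\le\big(\frac{1+\sqrt r}2+\frac{\sqrt r}{4t}\big)a$, \ and $\|H\|_{2,1}\le(1+t)b$.
\item[(ii)] $\rank(H)\le2r$, \ $\|H\|_1\le\big(1+\frac{\sqrt r}{4t}\big)a$, \ and $\|H\|_{2,1}\le(1+t)b$.
\item[(iii)] $\rank(H)\le2r-d$, \ and $\max\{\|H\|_1/a,\ \|H\|_{2,1}/b\}\le1+\frac12r^{1/4}+4\sqrt d$.
\end{itemize}
\end{theo}

The upper bounds of Theorem \ref{thm:main} follow by taking $H'$ and $H''$ to be the two minimizers, with $t=\frac12\sqrt r$ in (i) and $t=\frac12r^{1/4}$ in (ii).

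We prepare the proof with two lemmas. We may assume that $A$ has no zero row, because such a row, and the corresponding zero columns of $H'$ and $H''$, can be deleted. Let the columns of $U\in\R^{m\times r}$ be an orthonormal basis of $\cX$, and let $u_1,\dots,u_m$ be its rows, which are nonzero. By Lewis's theorem (\cite{Lewis}; see \cite{CP} for this form), there are positive numbers $\lambda_1,\dots,\lambda_m$, the $\ell_1$ \emph{Lewis weights}, such that
\begin{equation}\label{eq:lewis}
\lambda_j^2=u_j^\top C^{-1}u_j\quad(j=1,\dots,m),\qquad\text{where }C:=\textstyle\sum_j u_ju_j^\top/\lambda_j .
\end{equation}
Define a Euclidean norm on $\R^m$ by $\|v\|_\lambda:=(\sum_jv_j^2/\lambda_j)^{1/2}$. The next lemma is standard.

\begin{lemm}\label{lem:lewis}
We have $\sum_j\lambda_j=r$. Moreover, $\|v\|_1\le\sqrt r\,\|v\|_\lambda$ for $v\in\R^m$, and $\|x\|_\lambda\le\|x\|_1$ for $x\in\cX$.
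\end{lemm}

\begin{proof}
By \eqref{eq:lewis}, $\sum_j\lambda_j=\tr(C^{-1}C)=r$. The first inequality is then Cauchy--Schwarz. For $x=U\xi$, we have $\|x\|_\lambda^2=\xi^\top C\xi$, so $|x_j|=|u_j^\top\xi|\le\lambda_j\|x\|_\lambda$. Hence $\|x\|_\lambda^2=\sum_jx_j^2/\lambda_j\le\|x\|_\lambda\|x\|_1$.
\end{proof}

Choose a basis $f_1,\dots,f_r$ of $\cX$ that is orthonormal for $\|\cdot\|_\lambda$ and orthogonal for $\|\cdot\|_2$, and let $\sigma_k:=\|f_k\|_2$. Given $c>0$, let $\tau(\sigma):=\min\{1,c/\sigma\}$. Define linear maps $T:\cX\to\cX$ and $D:\cX\to\R^m$ by
\[
Tf_k:=\tau(\sigma_k)f_k,\qquad (Dx)_j:=\tau\big(\sqrt{\lambda_j}\big)\,x_j .
\]
These maps obey the same estimates with one exception, which accounts for the difference between rank $r$ and rank $2r$.

\begin{lemm}\label{lem:split}
For $L\in\{T,D\}$ and $x\in\cX$,
\begin{gather}
\|Lx\|_2\le c\|x\|_\lambda,\qquad \|x-Lx\|_1\le\tfrac{\sqrt r}{4c}\|x\|_2,\label{eq:cross}\\
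\|Lx-\tfrac12x\|_\lambda\le\tfrac12\|x\|_\lambda,\qquad \|Lx-\tfrac12x\|_2\le\tfrac12\|x\|_2.\label{eq:half}
\end{gather}
Furthermore, $\|Dx\|_1\le\|x\|_1$ and $\|Tx\|_1\le\frac{1+\sqrt r}2\|x\|_1$.
\end{lemm}

\begin{proof}
The vectors $\sqrt{\lambda_j}\,\e_j$, like the $f_k$, are orthonormal for $\|\cdot\|_\lambda$ and orthogonal for $\|\cdot\|_2$. So in both cases we can expand $x$ in such a system, with coefficients $\xi_k$. If $s_k$ is the 2-norm of the $k$-th vector of the system, then $\|x\|_\lambda^2=\sum_k\xi_k^2$ and $\|x\|_2^2=\sum_ks_k^2\xi_k^2$, and $L$ multiplies $\xi_k$ by $\tau(s_k)$. For $s>0$,
\[
|\tau(s)-\tfrac12|\le\tfrac12,\qquad s\,\tau(s)\le c,\qquad 0\le1-\tau(s)\le\tfrac{s}{4c},
\]
where the last inequality holds because $\frac cs+\frac s{4c}\ge1$. These give \eqref{eq:half}, the first inequality in \eqref{eq:cross}, and $\|x-Lx\|_\lambda\le\|x\|_2/(4c)$. The second inequality in \eqref{eq:cross} now follows from Lemma \ref{lem:lewis}. The bound on $\|Dx\|_1$ is clear. Finally, by Lemma \ref{lem:lewis} and \eqref{eq:half},
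\[
\|Tx\|_1\le\tfrac12\|x\|_1+\sqrt r\,\|Tx-\tfrac12x\|_\lambda\le\tfrac{1+\sqrt r}2\|x\|_1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:merge}]
Let $x_i,y_i\in\cX$ be the rows of $H'$ and $H''$, respectively. For a linear map $L:\cX\to\R^m$, let $H(L)$ be the matrix with rows
\[
Lx_i+(y_i-Ly_i),\qquad i=1,\dots,n.
\]
Extending $L$ linearly to $\R^m$, we have $H(L)=H''+(H'-H'')L^\top$. Because $A(H'-H'')=0$, it follows that $H(L)\in\cH(A)$. Its rank is at most $\dim(\cX+L\cX)$, and its row $i$ is zero when $x_i=y_i=0$.

Set $c:=tb/a$, and let $L\in\{T,D\}$. By \eqref{eq:half}, $\|y_i-Ly_i\|_2\le\|y_i\|_2$. Summing over the rows and using Lemmas \ref{lem:lewis} and \ref{lem:split}, we get
\[
\|H(L)\|_{2,1}\le ca+b=(1+t)b,\qquad
\|H(L)\|_1\le\sum_i\|Lx_i\|_1+\frac{\sqrt r}{4t}\,a .
\]
With the last assertion of Lemma \ref{lem:split}, this shows that $H(T)$ satisfies (i) and that $H(D)$ satisfies (ii).

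For (iii), let $q:=r^{1/4}$, and take $t=q/2$. Let $\Delta:=T-D$. By Lemmas \ref{lem:lewis} and \ref{lem:split}, for $x\in\cX$,
\[
\|\Delta x\|_1\le\min\big\{q^2\|x\|_\lambda,\ \tfrac{q^2}{2c}\|x\|_2\big\},\qquad
\|\Delta x\|_2\le\min\big\{2c\|x\|_\lambda,\ \|x\|_2\big\}.
\]
Choose $d$ of the vectors $f_k$ uniformly at random, and let $P$ be the projection of $\cX$ that fixes them and annihilates the others. Let $\theta:=\sqrt{d/r}$. The $f_k$ are orthogonal for both Euclidean norms, so Jensen's inequality gives $\mathbb E\|Px\|_\lambda\le\theta\|x\|_\lambda$ and $\mathbb E\|Px\|_2\le\theta\|x\|_2$.

Let $L:=D+\Delta P=D(I-P)+TP$. Then $\cX+L\cX\subseteq\cX+D(I-P)\cX$, so $\rank(H(L))\le2r-d$. The matrix $E:=H(L)-H(D)$ has rows $\Delta Px_i-\Delta Py_i$. Using the $\|\cdot\|_\lambda$ bounds for the $x_i$ and the $\|\cdot\|_2$ bounds for the $y_i$, we get
\[
\mathbb E\|E\|_1\le\theta\big(q^2a+\tfrac{q^2}{2c}b\big)=\theta(q^2+q)a,\qquad
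\mathbb E\|E\|_{2,1}\le\theta(2ca+b)=\theta(q+1)b .
\]
So some choice of $P$ has $\|E\|_1/a+\|E\|_{2,1}/b\le\theta(q+1)^2\le4\sqrt d$. Adding the bounds (ii) for $H(D)$ gives (iii).
\end{proof}

\begin{rema}
The merged matrices are easy to compute. The weights are obtained by iterating \eqref{eq:lewis}, which converges linearly \cite{CP}. Each column of $H(D)$ is a convex combination of the corresponding columns of $H'$ and $H''$. For $H(T)$, one eigendecomposition of order $r$ suffices, because $T=U\min\{I,cC^{1/2}\}U^\top$, with the minimum taken eigenvalue by eigenvalue.
\end{rema}

\section{Forcing a trade-off with two column blocks}\label{sec:lower}

Each of our hard instances has two blocks of columns. The first block supports an inverse of small 1-norm, and the second supports an inverse of small 2,1-norm.

\subsection{Inverses of any rank}

Fix a matrix $\Sigma\in\{\pm1\}^{r\times N}$ with $\Sigma\Sigma^\top=NI_r$. For example, take $r$ rows of a Hadamard matrix of order $N\ge r$. The following gives the lower bound in Theorem \ref{thm:main}(ii).

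\begin{prop}\label{prop:anyrank}
For $A:=[\,I_r,\ r^{-1/4}\Sigma\,]$, every $H\in\cH(A)$ has $\alpha(H)+\beta(H)\ge1+r^{1/4}$.
\end{prop}

\begin{proof}
Let $q:=r^{1/4}$. Placing $I_r$ in the first block of rows shows that $z_1\le r=q^4$. Placing $q\Sigma^\top/N$ in the second block shows that $z_{2,1}\le q^3$. For every column $a_i$ and every $h\in\R^r$,
\[
(1+q)\,a_i^\top h\le\|h\|_1+q\|h\|_2 .
\]
For the first block, this follows from $a_i^\top h\le\|h\|_2\le\|h\|_1$. For the second, it follows from $a_i^\top h\le\|h\|_1/q$ and $\|h\|_1\le q^2\|h\|_2$. Because $\sum_ia_i^\top h_i=\tr(AH)=r$, we obtain
\[
(1+q)r\le\|H\|_1+q\|H\|_{2,1}\le r\,(\alpha(H)+\beta(H)).\qedhere
\]
\end{proof}

\subsection{Reflexive inverses}

To make the rank matter, we use a tall matrix, for which the rows of a reflexive inverse have the form $(x/p,\dots,x/p,Rx)$. The $p$ copies of $x/p$ have total 1-norm $\|x\|_1$, but their 2-norm is negligible when $p$ is large. So the 1-norm measures $x$, while the 2-norm essentially measures only $Rx$.

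\begin{lemm}\label{lem:instance}
Let $R\in\R^{s\times r}$ have a kernel of dimension $f\ge1$, let $Q$ be the orthogonal projector onto that kernel, and let $p$ be a positive integer. There is a matrix $A\in\R^{(pr+s)\times2r}$ of rank $r$ with
\[
z_1(A)\le r+\|R\|_1,\qquad z_{2,1}(A)\le2\sqrt{rf/p},
\]
such that for every $H\in\cH(A)$ there are $X\in\R^{r\times r}$ and $W\in\R^{r\times s}$ with
\[
QX=Q,\qquad\|X\|_1\le\|H\|_1,\qquad\|W\|_{2,1}\le\|H\|_{2,1},\qquad\rank(W-XR^\top)\le\rank(H)-r .
\]
\end{lemm}

\begin{proof}
For $\eta>0$, let
\[
B:=\big[\underbrace{I_r/p,\dots,I_r/p}_{p\text{ times}},\ R^\top\big],\qquad G:=Q+\eta(I_r-Q),\qquad A:=B^\dagger[\,I_r,\ G^{-1}].
\]
Because $B$ has full row rank, $A$ has rank $r$, and $\Pi=B^\dagger B$. Hence $H\in\cH(A)$ if and only if $[I_r,G^{-1}]H=B$. Two solutions of rank $r$ are $\big[\begin{smallmatrix}B\\0\end{smallmatrix}\big]$ and $\big[\begin{smallmatrix}0\\GB\end{smallmatrix}\big]$. The first has 1-norm $r+\|R\|_1$. Because $QR^\top=0$, the 2,1-norm of the second tends, as $\eta\to0$, to
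\[
\|QB\|_{2,1}=\|Q\|_{2,1}/\sqrt p\le\sqrt{rf/p}.
\]
Fix $\eta$ so small that this 2,1-norm is at most $2\sqrt{rf/p}$.

Let $K$ be the matrix that, acting on the right, adds up the first $p$ blocks of $r$ columns and keeps the last $s$ columns. Then $BK=[I_r,R^\top]$. For $H\in\cH(A)$, define $[X,W]:=[I_r,I_r]HK$. The two norm bounds follow from the triangle inequality. Moreover,
\[
\begin{bmatrix}I_r&G^{-1}\\I_r&I_r\end{bmatrix}HK=\begin{bmatrix}I_r&R^\top\\X&W\end{bmatrix}.
\]
The right-hand side has rank $r+\rank(W-XR^\top)$, which gives the rank bound. Because $QG^{-1}=Q$, the two block rows become equal after multiplication by $Q$ on the left. So $QX=Q$.
\end{proof}

\begin{coro}\label{cor:certificate}
In the setting of Lemma \ref{lem:instance}, suppose that $Q=S+YR$, with $S\in\R^{r\times r}$ and $Y\in\R^{r\times s}$. Then every reflexive $H\in\cH(A)$ satisfies
\[
f\le\|S\|_\infty\,(r+\|R\|_1)\,\alpha(H)+2\|Y\|_{2,\infty}\sqrt{rf/p}\ \beta(H).
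\]
\end{coro}

\begin{proof}
Because $\rank(H)=r$, we have $W=XR^\top$. Therefore
\[
f=\tr(QX)=\langle S,X\rangle+\langle Y,W\rangle\le\|S\|_\infty\|H\|_1+\|Y\|_{2,\infty}\|H\|_{2,1}.
\]
Now apply the bounds on $z_1$ and $z_{2,1}$.
\end{proof}

\begin{theo}\label{thm:reflexive}
Let $J\in\R^{r\times r}$ be symmetric and orthogonal, with $\tr(J)\ge0$. For all positive numbers $\alpha_0<(r+\tr(J))/(2r\|J\|_\infty)$ and $\beta_0$, there is a matrix $A$ of rank $r$, with $2r$ columns, such that no reflexive $H\in\cH(A)$ has both $\alpha(H)\le\alpha_0$ and $\beta(H)\le\beta_0$.
\end{theo}

\begin{proof}
The matrix $Q:=(I+J)/2$ is an orthogonal projector of rank $f=(r+\tr(J))/2$. For $\delta>0$, let $R:=\delta(I-Q)$. Then $Q=J+\delta^{-1}R$. If such an $H$ existed for the matrix of Lemma \ref{lem:instance}, then Corollary \ref{cor:certificate} would give
\[
f\le\|J\|_\infty(r+\delta\|I-Q\|_1)\,\alpha_0+2\delta^{-1}\sqrt{rf/p}\ \beta_0 .
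\]
By assumption, $f>\|J\|_\infty r\alpha_0$. So this inequality fails if we first choose $\delta$ small and then $p$ large.
\end{proof}

\begin{rema}\label{rem:pad}
Lower bounds for reflexive inverses persist in larger sizes. Form $\tilde A$ from $\Diag(A,\omega I_\ell)$ by appending any number of zero rows. The leading block of a reflexive member of $\cH(\tilde A)$ satisfies $AH=\Pi$ and $H\Pi=H$, so it is a reflexive member of $\cH(A)$, and its norms are no larger. Also, each of the two minima for $\tilde A$ exceeds that for $A$ by at most $\ell/\omega$, which tends to zero as $\omega\to\infty$.
\end{rema}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}(i)]
For $r=4^k$, let $J$ be the $k$-th Kronecker power of $I_4-\frac12\e\e^\top$. It is symmetric and orthogonal, with $\|J\|_\infty=1/\sqrt r$ and $\tr(J)=\sqrt r$. Theorem \ref{thm:reflexive} gives $\kappa(r,r)\ge(1+\sqrt r)/2$.

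For every prime $\ell\equiv1\pmod4$, there is a symmetric orthogonal matrix of order $\ell+1$ with zero diagonal and off-diagonal entries $\pm1/\sqrt\ell$ \cite{Paley}. By Theorem \ref{thm:reflexive} and Remark \ref{rem:pad}, $\kappa(r,r)\ge\sqrt\ell/2$ for all $r>\ell$. By the prime number theorem for arithmetic progressions, we can take $\ell=(1-o(1))r$.
\end{proof}

\begin{rema}
When $r$ is a power of four, $(1+\sqrt r)/2$ is an exact threshold for reflexive inverses. By Theorem \ref{thm:merge}(i), every larger guarantee for the 1-norm can be combined with a guarantee for the 2,1-norm that does not depend on $A$. By Theorem \ref{thm:reflexive}, no smaller one can. With rank $2r$, every guarantee larger than $1$ can be so combined, by Theorem \ref{thm:merge}(ii).
\end{rema}

\subsection{Inverses of rank less than $2r$}

We now replace the Hadamard eigenspace by an almost Euclidean subspace.

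\begin{theo}[\cite{Kashin,GG}; see {\cite[Chapter 10]{FR}}]\label{thm:GG}
There is an absolute constant $c_0\in(0,1]$ such that, for all $1\le f<r$, some subspace $\mathcal E\subset\R^r$ of codimension $f$ satisfies
\[
\|y\|_1\ge c_0\sqrt{f/\ln(er/f)}\ \|y\|_2\qquad\text{for all }y\in\mathcal E.
\]
\end{theo}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}(iii)]
We take $c_1:=c_0/36$. The case $d=1$ is trivial, because $\rho(H)\ge1$. For $d\ge2$, let $f:=\lfloor d/2\rfloor\ge d/3$, take $\mathcal E$ from Theorem \ref{thm:GG}, and let
\[
\gamma:=c_0\sqrt{f/\ln(er/f)}\ \ge\ \tfrac{c_0}3\sqrt{d/\ln(er/d)}.
\]
Let $P$ be the orthogonal projector onto $\mathcal E$. Apply Lemma \ref{lem:instance} with $R:=P/\sqrt r$ and $p:=64r^5$. Then $Q=I-P$ and $\|R\|_1\le r\|R\|_F\le r$. So $z_1\le2r$ and $z_{2,1}\le\frac14r^{-3/2}$.

Let $H\in\cH(A)$ have rank at most $2r-d$. We may assume that $\beta(H)\le r$, as otherwise the claimed bound holds. Take $X$ and $W$ from the lemma, so that $\sqrt r\,\|W\|_{2,1}\le\frac14$. The matrix $F:=XP-\sqrt r\,W$ has rank at most $r-d$. Hence $P-F$ acts as the identity on $\mathcal E\cap\ker F$, which has dimension at least $d-f\ge d/2$. It follows that $\|P-F\|_*\ge d/2$.

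Let $Z:=I-X$, so that $P-F=ZP+\sqrt r\,W$. Because $QZ=0$, the columns of $Z$ lie in $\mathcal E$. The nuclear norm of a matrix is at most the sum of the 2-norms of its columns, and likewise of its rows. Therefore
\[
\frac d2\le\|Z\|_*+\sqrt r\,\|W\|_*\le\frac{\|Z\|_1}\gamma+\frac14 ,
\]
and so $\|Z\|_1\ge\gamma d/4$. On the other hand, $\|Z\|_1\le r+\|H\|_1\le3r\rho(H)$. Hence $\rho(H)\ge\gamma d/(12r)$, as required.
\end{proof}

This completes the proof of Theorem \ref{thm:main}. Its last assertion follows from (ii) and (iii), because the upper bound in (iii) is $o(\sqrt r)$ when $d=o(r)$, and the lower bound has order $\sqrt r$ when $d\ge\epsilon r$ for a fixed $\epsilon>0$.

\section{Using one minimizer for the other norm}\label{sec:minimizers}

We turn to Theorem \ref{thm:minimizers}. The matrix $M$ below is the usual optimality certificate for the 2,1-norm problem, familiar from A-optimal design. We show that its diagonal bounds the 1-norm of the minimizer from above, while its columns bound $z_1$ from below.

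\begin{proof}[Proof of Theorem \ref{thm:minimizers}(i)]
The matrix $H$ minimizes the 2,1-norm over the affine space $\cH(A)$. So there is $\Lambda\in\R^{m\times m}$ such that $\|\Lambda^\top a_i\|_2\le1$ for all $i$, and $\Lambda^\top a_i=h_i/\|h_i\|_2$ whenever $h_i\ne0$. Let
\[
M:=\Pi\Lambda=H^\top A^\top\Lambda=\sum_{i:\,h_i\ne0}\frac{h_ih_i^\top}{\|h_i\|_2}.
\]
Then $M$ is symmetric and positive semidefinite, $M=\Pi M=M\Pi$, and $\tr(M)=z_{2,1}$. Also $Ma_i=\Lambda^\top\Pi a_i=\Lambda^\top a_i$, so $\|Ma_i\|_2\le1$. By Cauchy--Schwarz, column $j$ of $H$ has 1-norm at most $\sqrt{z_{2,1}M_{jj}}$. Thus
\begin{equation}\label{eq:diag}
\|H\|_1\le\sqrt{z_{2,1}}\ \textstyle\sum_j\sqrt{M_{jj}} .
\end{equation}

Let $H'$ attain $z_1$, and let $\nu_j:=\|M\e_j\|_2$. From $M=MAH'$, we get $M\e_j=\sum_iH'_{ij}Ma_i$, and so $\sum_j\nu_j\le z_1$. Let $\pi_j:=\|\Pi\e_j\|_2\le1$. Then $\sum_j\pi_j^2=r$, $\sum_j\pi_j\le\sqrt{mr}$, and
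\[
M_{jj}=(\Pi\e_j)^\top M\e_j\le\pi_j\nu_j .
\]
By Cauchy--Schwarz, $\sum_j\sqrt{M_{jj}}\le(mr)^{1/4}\sqrt{z_1}$. With \eqref{eq:diag} and $z_{2,1}\le z_1$, this gives the first bound.

For the second bound, note that $(1-\pi_j)^2M_{jj}\le(1-\pi_j)M_{jj}\le\pi_j(\nu_j-M_{jj})$. Hence
\[
\sum_j\sqrt{M_{jj}}=\sum_j\pi_j\sqrt{M_{jj}}+\sum_j(1-\pi_j)\sqrt{M_{jj}}
\le\sqrt{rz_{2,1}}+(mr)^{1/4}\sqrt{z_1-z_{2,1}} .
\]
Substitute this in \eqref{eq:diag}, and use $\sqrt{z_{2,1}(z_1-z_{2,1})}\le z_1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimizers}(ii)]
Let $p:=(m-1)/(r-1)$ and $\epsilon:=((m-1)(r-1))^{-1/4}$, so that $(r-1)\sqrt p=\epsilon^{-2}$. Partition $\{1,\dots,m\}$ into a singleton and $r-1$ sets of size $p$. Let the columns of $U\in\R^{m\times r}$ be the normalized indicator vectors of these sets, in that order. With $\Sigma$ as in \S\ref{sec:lower}, define
\[
E:=\Diag(1,\epsilon,\dots,\epsilon),\quad\omega:=\|E\|_F>1,\quad A:=U[\,E^{-1}\Sigma,\ E^{-2}\,],\quad M:=UE^2U^\top/\omega .
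\]
For a column in the first block, $Ma_i=UE\Sigma_{\cdot i}/\omega$ has 2-norm $1$ and 1-norm $(1+1/\epsilon)/\omega$. For a column in the second block, $\|Ma_i\|_2=1/\omega<1$. So every $H\in\cH(A)$ satisfies
\[
\omega=\tr(M)=\tr(MAH)=\textstyle\sum_i(Ma_i)^\top h_i\le\|H\|_{2,1}.
\]
Equality holds for the inverse that has $\Sigma^\top EU^\top/N$ in the first block and zero in the second. Hence equality holds for every minimizer $H$. This forces $h_i=0$ in the second block, and $h_i=\|h_i\|_2Ma_i$ in the first. So $\|H\|_1=1+1/\epsilon$.

The reflexive inverse that has zero in the first block and $E^2U^\top$ in the second has 1-norm $1+(r-1)\epsilon^2\sqrt p=2$. Therefore $\alpha(H)\ge(1+1/\epsilon)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimizers}(iii)]
Apply Lemma \ref{lem:instance} with $r=3$, $R:=\frac16\e^\top$ and $p:=(m-1)/3$. Then $f=2$, and $Q=I-\frac13\e\e^\top=S+\e R$, where $S:=I-\frac12\e\e^\top$ has entries $\pm\frac12$. Corollary \ref{cor:certificate} gives
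\[
2\le\tfrac74\,\alpha(H)+2\sqrt{18/(m-1)}\ \beta(H).
\]
If $\alpha(H)\le1.1$, then $\beta(H)\ge0.075\sqrt{m-1}/(2\sqrt{18})\ge\sqrt{m-1}/120$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The near agreement of the two objectives in the experiments of \cite{PFLX} does not hold in general. A reflexive inverse that has to serve both can be forced to lose a factor of about $\sqrt r/2$, however many nonzero rows it uses. The best guarantee improves to about $r^{1/4}/2$ at rank $2r$, and further rank gains at most an additive $1/2$. Both guarantees are achieved by merging the outputs of existing algorithms, without introducing a new nonzero row. If only one of the two problems is solved and $m\gg r$, then the 2,1-norm problem has the better worst-case guarantee.

Two gaps remain. Theorem \ref{thm:main}(iii) does not determine the order of $\kappa(r,2r-d)$ for $\sqrt r\ll d\ll r$. It shows that the order is $r^{1/4}$ for $d\le r^{1/2}$, and that it is larger for $d\ge r^{5/6+\epsilon}$. We also do not know the correct power of the logarithm in Theorem \ref{thm:m} below.

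\appendix
\section{A fixed number of rows}\label{app:m}

For $m\ge r$, define $\kappa_m(r)$ in the same way as $\kappa(r,r)$, but with the supremum restricted to matrices with $m$ rows. Up to logarithmic factors, the reflexive loss grows like $m^{1/4}$ until $m$ reaches $r^2$, and then it stops growing.

\begin{theo}\label{thm:m}
With $\mu:=\min\{r,\sqrt m\}$,
\[
\frac{\sqrt\mu}{34\,(\log_2(2\mu))^{3/2}}\le\kappa_m(r)\le1+\tfrac12\sqrt\mu .
\]
Moreover, $\kappa_r(r)=(1+r^{1/4})/2$.
\end{theo}

For the lower bound, we apply Lemma \ref{lem:instance} to a sparse matrix $R$, built from the stages of the fast Walsh--Hadamard transform.

\begin{lemm}\label{lem:fft}
For $k\ge1$, there is a matrix $A$ of rank $r_0:=2k2^k$, with at most $(2^k+1)r_0$ rows, such that every reflexive $H\in\cH(A)$ has $\rho(H)\ge2^{k/2}/(12k)$.
\end{lemm}

\begin{proof}
Index the factors of $(\R^2)^{\otimes k}$ by the residues modulo $k$. Let $F_\ell$ apply $\frac1{\sqrt2}\big[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\big]$ to factor $\ell \bmod k$, and let $V_\ell:=F_1\cdots F_\ell$, for $\ell=1,\dots,2k$. All of these matrices are commuting symmetric involutions. For $\ell\le k$, the product $V_\ell V_{\ell+k}=F_{\ell+1}\cdots F_{\ell+k}$ has entries $\pm2^{-k/2}$.

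Let $\Delta\in\R^{(2k-1)\times2k}$ have rows $(\e_{\ell+1}-\e_\ell)^\top$. With $I$ of order $2^k$, set
\[
V:=\Diag(V_1,\dots,V_{2k}),\qquad\hat V:=\Diag(V_2,\dots,V_{2k}),\qquad R:=\hat V(\Delta\otimes I)V .
\]
The only nonzero blocks in block row $\ell$ of $R$ are $-F_{\ell+1}$ and $I$. So each row has 1-norm $1+\sqrt2$, and $\|R\|_1\le3r_0$. The kernel of $R$ has dimension $f=2^k$, and its projector is $Q=V(\frac1{2k}\e\e^\top\otimes I)V$.

Let $\Gamma$ be the permutation matrix of order $2k$ that exchanges $\ell$ and $\ell+k$ for each $\ell\le k$. Then $S:=V(\Gamma\otimes I)V$ has $\|S\|_\infty=2^{-k/2}$. Each row of $\frac1{2k}\e\e^\top-\Gamma$ sums to zero and has partial sums in $[-1,1]$. So this matrix equals $\Theta\Delta$ for some $\Theta$ with $\|\Theta\|_\infty\le1$. Then $Y:=V(\Theta\otimes I)\hat V$ satisfies $Q=S+YR$. Each block of $Y$ is an entry of $\Theta$ times an orthogonal matrix, so $\|Y\|_{2,\infty}\le\sqrt{2k}$.

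With $p:=2^k$, Corollary \ref{cor:certificate} gives
\[
2^k\le\big(4r_02^{-k/2}+2\sqrt{2k}\sqrt{r_0}\big)\rho(H)=12k\,2^{k/2}\rho(H).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:m}]
For $m=1$ the two norms coincide, so let $m>1$. Let $H'$ and $H''$ attain $z_1$ and $z_{2,1}$. Let $u:=\sqrt m\,z_{2,1}/z_1$ and $v:=z_1/z_{2,1}$. Then $1\le\alpha(H'')\le u$, $1\le\beta(H')\le v$, and $uv=\sqrt m$. The convex combination
\[
H:=\frac{(u-1)H'+(v-1)H''}{u+v-2}
\]
has its rows in $\cX$, so it is reflexive, and
\[
\rho(H)\le\frac{uv-1}{u+v-2}\le\frac{uv-1}{2\sqrt{uv}-2}=\frac{1+m^{1/4}}2 .
\]
Together with Theorem \ref{thm:main}(i), this proves the upper bound. Together with Proposition \ref{prop:anyrank}, it gives the value of $\kappa_r(r)$.

The lower bound is trivial if $\mu<4$. If $m<2r$, then Proposition \ref{prop:anyrank} and Remark \ref{rem:pad} give $\kappa_m(r)\ge r^{1/4}/2\ge\sqrt\mu/3$. Otherwise, let $k\ge1$ be the largest integer with $2k2^k\le\mu$. By Remark \ref{rem:pad}, we can enlarge the matrix of Lemma \ref{lem:fft} to rank $r$, using at most $2k4^k+r\le\mu^2/2+r\le m$ rows, and then append zero rows. By the choice of $k$, we have $2^k>\mu/(8k)$ and $k\le\log_2\mu$. Hence
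\[
\kappa_m(r)\ge\frac{2^{k/2}}{12k}\ge\frac{\sqrt\mu}{34\,(\log_2\mu)^{3/2}}.\qedhere
\]
\end{proof}

\end{document}
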